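# Peak and Average Compression Ratios Determine the Minimax Rate of Deterministic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) often reduces uplink traffic with deterministic compressors such as Top-$k$ and hard thresholding. Lu et al. asked how a communication budget should be divided among workers with unequal weights $p_i$. They obtained a two-thirds power rule by minimizing an upper bound for one algorithm. We answer the question for all deterministic protocols on convex problems. Suppose worker $i$ sends at most $\beta_i d$ bits in any round and $\delta_i d$ bits per round on average. With $n$ workers, $T$ rounds and dimension $d\ge\mathrm{poly}(n,T)$, the minimax error for Lipschitz losses is, up to logarithmic factors,
$$\frac1T\Bigg(\sum_i\frac{p_i}{\sqrt{\delta_i\beta_i}}+\sqrt{\sum_i\frac{p_i^2}{\delta_i^2}}\Bigg).$$
We also determine it for smooth losses. The lower bounds allow arbitrary encodings and unlimited local computation. For equal workers, deterministic compression saves a factor $\min\{\sqrt{\beta/\delta},\sqrt n\}$ in traffic. Thus fixed-length compressors such as Top-$k$ save at most logarithmic factors in the worst case, while variable-length messages save polynomial factors. The two-thirds rule is optimal for Lipschitz losses under a common peak limit. For fixed-length messages, the optimal exponent is $1/2$ for Lipschitz losses and $1/3$ for smooth losses.

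**Index Terms:** Federated learning, gradient compression, communication complexity, minimax rates.

## I. Introduction

The uplink is a main bottleneck in FL, and the workers that share it can hold very different amounts of data. Lu et al. [1] therefore proposed giving each worker its own compression ratio. They studied *relative* compressors such as Top-$k$, whose messages have a fixed length. They also studied *absolute* compressors such as the hard threshold [2], whose message lengths vary. For error-feedback SGD with relative compressors, they derived an upper bound containing $\sum_i p_i/\sqrt{\delta_i}$. This led them to recommend $\delta_i\propto p_i^{2/3}$, approximately, for both families.

Minimizing an upper bound does not show whether the rule belongs to the problem or to the analysis. Nor does it show whether either family saves communication at all. The underlying question is: *given the weights and the uplink limits of all workers, what is the smallest error that deterministic compression can guarantee?*

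Known lower bounds for compression do not answer it. They restrict the algorithm to linear spans and let an adversary choose the compressor [3], [4]. A designer, however, chooses the compressor and may encode anything. Lower bounds for arbitrary encodings of general convex functions [5], [6] grow only logarithmically with the inverse accuracy.

We show that the answer depends on two ratios for each worker, its average ratio and its peak ratio. Our contributions are as follows.

- We prove a lower bound for every deterministic protocol, with separate weights, peak ratios and average ratios. It has no logarithmic loss.
- We give a threshold-triggered protocol that matches it up to logarithmic factors, for both Lipschitz and smooth convex losses.
- We deduce a polynomial separation between fixed-length and variable-length compression, and determine all intermediate cases.
- We find the minimax-optimal division of a communication budget, and identify when the two-thirds rule is correct.

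## II. Preliminaries

**The optimization problem.** Worker $i\in[n]$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$ and has a public weight $p_i>0$, with $\sum_i p_i=1$. The server minimizes $f=\sum_i p_if_i$ over the Euclidean unit ball $\mathcal B$. No similarity between the $f_i$ is assumed.

**Deterministic protocols.** In each of $T$ rounds, every worker sends a binary string, possibly empty. The string is an arbitrary measurable function of its own $f_i$ and of all messages from earlier rounds. Thus the downlink is free, as in [1]. The output $\hat x\in\mathcal B$ is a function of the transcript, and its error is $f(\hat x)-\min_{\mathcal B}f$. The model includes every deterministic combination of compression, error feedback, momentum and local training.

**Peak and average ratios.** On every input, worker $i$ may send at most $\beta_i d$ bits in one round and at most $T\delta_i d$ bits in total.

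- *Fixed-length compression* is the case $\beta_i=\delta_i$. It contains Top-$k$ with finite-precision entries.
- *Variable-length compression* allows $\beta_i>\delta_i$. With no peak limit, it contains the hard threshold, stopped when a worker's budget runs out.

Our ratios count bits per coordinate. The ratios in [1] count transmitted coordinates, so the two differ by the cost of encoding one entry.

## III. Motivating Examples

Take equal weights, smooth losses, a common average ratio $\delta$ and $n\ge1/\delta$ workers. In high dimension, our theorems give the following costs of a small error $\epsilon$, up to logarithmic factors.

| Uplink | Rounds | Bits per worker |
|---|---|---|
| $d$ bits in every round | $\epsilon^{-1/2}$ | $d\,\epsilon^{-1/2}$ |
| Fixed length, $\beta=\delta$ | $\delta^{-1}\epsilon^{-1/2}$ | $d\,\epsilon^{-1/2}$ |
| Peak ratio $\beta$ | $(\delta\beta)^{-1/2}\epsilon^{-1/2}$ | $\sqrt{\delta/\beta}\;d\,\epsilon^{-1/2}$ |
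| No peak limit | $\delta^{-1/2}\epsilon^{-1/2}$ | $\sqrt\delta\;d\,\epsilon^{-1/2}$ |

The following informal picture explains why the peak matters. An adversary creates one new direction per round, and the solution has coordinate about $T^{-1/2}$ in each direction. A worker's loss is a chain of equations linking these directions.

The adversary must add a link whenever the worker has sent $\Theta(d)$ bits, so the chain has $K\approx T\delta$ links. Sending that many bits takes at least $\tau\approx1/\beta$ rounds, so each link can be spread over $\tau$ directions. An output that misses the end of the chain then has residual about $\sqrt{\tau/(TK)}\approx1/(T\sqrt{\delta\beta})$. The main work is to realize this picture against arbitrary messages.

## IV. Theoretical Analysis under Peak and Average Constraints

### A. Assumptions

**Assumption 1** (Function classes). In class $s=1$, each $f_i$ is convex and $1$-Lipschitz. In class $s=2$, each $f_i$ is convex and $1$-smooth, with $\|\nabla f_i(0)\|\le1$.

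For radius $R$ and Lipschitz constant $G$ or smoothness constant $L$, errors scale by $GR$ or $LR^2$.

**Assumption 2** (Weights and ratios). For every $i$, we have $p_i\le1/2$ and $1/T\le\delta_i\le\beta_i\le1$.

Some condition on the weights is needed, because a worker with almost all the weight could upload its own minimizer.

Let $\mathcal E_s$ be the infimum, over deterministic protocols, of the worst-case error on class $s$. Define
$$\Phi_1=\sum_i\frac{p_i}{\sqrt{\delta_i\beta_i}}+\Big(\sum_i\frac{p_i^2}{\delta_i^2}\Big)^{1/2},\qquad \Phi_2=\sum_i\frac{p_i}{\delta_i\beta_i}+\max_i\frac{p_i}{\delta_i^2}.$$
Throughout, $c$ and $C$ denote positive absolute constants.

### B. The minimax convergence rate

**Theorem 1** (Lower bound). *If $d\ge(nT)^C$, then for $s\in\{1,2\}$,*
$$\mathcal E_s\ge c\,\Phi_s/T^s.$$
*This remains true if the workers with $\beta_i=1$ have no peak limit at all.*

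**Theorem 2** (Upper bound). *If $d\ge T$ and $T\delta_i\ge C\log^3(nT)$ for every $i$, then for $s\in\{1,2\}$,*
$$\mathcal E_s\le C\log^7(nT)\,\Phi_s/T^s.$$

The proofs are in the Appendix. For $s=2$, the hard functions are least-squares losses.

### C. Analysis of the rate for relative and absolute compressors

**Corollary 1** (Value of deterministic compression). *Let $p_i=1/n$, $\delta_i=\delta$ and $\beta_i=\beta$. Under the hypotheses of Theorems 1 and 2, the budget per worker and the minimax error $\epsilon=\mathcal E_s$ satisfy*
$$T\delta d=\tilde\Theta\Big(d\,\epsilon^{-1/s}\big(\sqrt{\delta/\beta}+n^{-1/2}\big)\Big).$$

This follows by substitution. For $\beta=\delta$, the lower bound is $\Omega(d\epsilon^{-1/s})$ bits per worker. Methods that send full vectors already achieve this up to logarithms. In this regime, no form of error feedback gives Top-$k$ more than a logarithmic worst-case saving.

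**Remark 1.** With no peak limit, the first term of $\Phi_1$ is $\sum_i p_i/\sqrt{\delta_i}$. The sum that appears in the analysis of [1] is therefore also an information-theoretic obstruction for Lipschitz losses.

**Remark 2.** Independent random compressors behave differently. On unconstrained smooth problems, their round complexity has leading term $(1+\omega/\sqrt n)\epsilon^{-1/2}$, where $\omega\approx1/\delta$, even with fixed-length messages [4]. By Corollary 1, a deterministic protocol needs a peak-to-average ratio of about $n$ to save the same factor $\sqrt n$.

### D. The optimal compression ratios

Write $\|p\|_q=(\sum_i p_i^q)^{1/q}$.

**Theorem 3** (Optimal $\delta_i$). *Fix the total budget $\sum_i\delta_i=n\bar\delta$.*

- *For fixed-length messages, $\Phi_s\ge\|p\|_{1/(1+s)}(n\bar\delta)^{-s}$. The allocation $\delta_i\propto p_i^{1/(1+s)}$ attains this within a factor $2$.*
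- *For a common peak ratio $\beta$,*
$$\Phi_s\ge\|p\|_{2/(2+s)}\big[(\beta n\bar\delta)^{-s/2}+(n\bar\delta)^{-s}\big],$$
*with equality for $\delta_i\propto p_i^{2/(2+s)}$.*
- *For arbitrary fixed peak ratios, the average of the allocations $\delta_i\propto p_i^{2/(2+s)}$ and $\delta_i\propto(p_i^2\beta_i^{-s})^{1/(2+s)}$ minimizes $\Phi_s$ within a factor $2^s$.*

Whenever these allocations satisfy the hypotheses above, they are minimax optimal up to logarithmic factors.

| Optimal $\delta_i$ | Lipschitz | Smooth |
|---|---|---|
| Fixed length | $\propto p_i^{1/2}$ | $\propto p_i^{1/3}$ |
| Common peak limit, or none | $\propto p_i^{2/3}$ | $\propto p_i^{1/2}$ |

**Remark 3.** The exponent can matter polynomially. Let $n-2$ workers have weight $n^{-2}$, and let two workers share the rest equally. With fixed-length messages, the allocation $\delta_i\propto p_i^{2/3}$ needs $\tilde\Omega(n^{1/3})$ times more rounds than the optimal allocation, in both classes.

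### E. The matching protocol and its implementation

Let $\ell=\lceil\log_2(nT)\rceil$ and $\Lambda=C_2\ell$, where $1\ll C_1\ll C_2$ are absolute constants. Let $T'$ be the largest power of two not exceeding $T/\Lambda^2$, and put $\theta=C_1\ell/T'$.

Let $\tau_i$ be the power of two in $[1/\beta_i,2/\beta_i)$. Workers with equal $\tau_i$ form a *group*, and there are $J=O(\ell)$ groups. Set
$$\theta_i=(1+\theta)^{\tau_i}-1,\qquad k_i=\frac{T\delta_i}{\Lambda^3},\qquad \pi_i=k_i\theta_i,\qquad \pi_i'=\frac{\pi_i}{1+\theta_i}.$$
We write $\tau_G$ and $\theta_G$ for the common values in a group $G$.

For $s=2$, let $\phi_i=f_i$ and $L_i=1$. For $s=1$, let $\phi_i$ be the $L_i$-smooth Moreau envelope of $f_i$, where
$$\frac1{L_i}=\sqrt{\frac{\theta_i}{k_i}}+\frac{p_i}{k_i^2Q},\qquad Q=\Big(\sum_j\frac{p_j^2}{k_j^2}\Big)^{1/2}.$$
Let $\phi_i^*$ be the convex conjugate. Finally, set
$$\mu=72\Big(\sum_i\frac{p_iL_i\theta_i}{k_i}+\max_i\frac{p_iL_i}{k_i^2}\Big),\qquad \alpha_G=\frac\mu{\theta_G},\qquad h_i=\frac1{9\theta_iL_i},\qquad w_i=\frac{36p_iL_i}{\mu k_i^2}.$$

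**Algorithm 1** (Threshold-triggered uploads). Initialize $z_G=0$, $y_i=q_i=\nabla\phi_i(0)$ and thresholds $\lambda_i=1$. Each worker uploads $y_i$. For $t=1,\dots,T'$, the server computes
$$x_t=\arg\min_{x\in\mathcal B}\Big\{\sum_i p_i\langle y_i,x\rangle+\frac{J\mu}2\|x\|^2+\sum_G\frac{\alpha_G}2\|x-z_G\|^2\Big\}.$$
Each group $G$ with $\tau_G\mid t$ then performs the following update while the others wait.

1. The server averages $x_j$ over the window $t-\tau_G<j\le t$, with weights $(1+\theta)^j$. Call the average $\bar x$ and the total weight $W$.
2. Each $i\in G$ computes
$$v_i=\arg\min_v\big\{\phi_i^*(v)-\langle v,\bar x\rangle+\tfrac92h_i\pi_i\|v-q_i\|^2\big\},$$
$$q_i^+=q_i+\frac{\pi_i+\theta_i}{1+\theta_i}(v_i-q_i),\qquad r_i=\langle v_i-y_i,\bar x\rangle-\phi_i^*(v_i)+\phi_i^*(y_i).$$
It sends the scalar score
$$\sigma_i=p_i\big(r_i/\pi_i+\tfrac14h_i\|y_i-q_i^+\|^2-h_i\|v_i-q_i\|^2\big).$$
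3. The server forms $M_i=(1+\theta_G)W\sigma_i-\lambda_i$ and sorts the workers with $M_i>0$ by decreasing $M_i/w_i$. Let $U$ be the shortest prefix with $\sum_{i\in U}w_i\ge1/2$, or the whole list if there is no such prefix.
4. Workers in $U$ upload $v_i$. The server sets
$$z_G\leftarrow\bar x-\frac1{\alpha_G}\sum_{i\in U}\frac{p_i}{\pi_i}(v_i-y_i).$$
5. Set $y_i\leftarrow v_i$ for $i\in U$. For all $i\in G$, set $q_i\leftarrow q_i^+$ and $\lambda_i\leftarrow\lambda_i(1+\mathbf 1_{i\in U}-\pi_i')$.

The output is the projection of any final $z_G$ onto $\mathcal B$.

Step 2 requires one proximal evaluation of $f_i$. Messages are rounded and spread over several rounds to respect the peak limits. A worker's threshold rises when it uploads and decays otherwise, which enforces its average limit.

## V. Related Works

**Theory of gradient compression.** Sahu et al. [2] motivate the hard threshold by minimizing the total compression error over training. Richtárik et al. [7] show that Top-$k$ with error feedback can beat gradient descent when features are rare. Corollary 1 shows that, for high-dimensional convex problems, polynomial gains require some additional structure. Thomsen et al. [8] give tight analyses of particular error-feedback methods. The closest lower bounds are those of He et al. [3], [4], which concern linear-span algorithms with a worst-case compressor. They do not distinguish peak from average traffic.

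**Communication lower bounds.** Bit complexity is studied in [5], [6], [9], [10]. As far as we know, these works give no lower bound of the form $d\cdot\mathrm{poly}(1/\epsilon)$ for our classes. Arjevani and Shamir [11] prove round lower bounds under a structural restriction, and Woodworth and Srebro [12] prove oracle lower bounds for finite sums. We borrow chain-shaped objectives from these works, and the use of separate chains for separate components from [12]. The plan of preserving the entropy of hidden blocks comes from the simulation method of Raz and McKenzie [13]. Our adversary carries it out with Gaussian couplings shared by many workers.

**Primal-dual and lazy methods.** Algorithm 1 derandomizes a stochastic primal-dual update of the type in [14], [15], using pessimistic estimators [16]. The vectors $q_i$ play the role of the auxiliary sequence in [17]. The use of one proximal term per time scale follows Zhang and Jaillet [18], whose rates for periodic schedules are the closest precedent for the fixed-length case of Theorem 2. Triggered uploads appear in LAG [19].

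## VI. Conclusion

We determined, up to logarithmic factors, the minimax error of deterministic convex FL in high dimension as a function of all weights, peak ratios and average ratios. The worst-case benefit of deterministic compression comes from concentrating a worker's traffic in a few rounds. We have not optimized the dimension requirement or the logarithms. We also do not know whether coordinatewise hard thresholding attains the variable-length rate.

## References

[1] R. Lu, Y. Jiang, Y. Mao, C. Tang, B. Chen, L. Cui, Z. Wang, "Data-aware gradient compression for FL in communication-constrained mobile computing," arXiv:2311.07324.

[2] A. N. Sahu et al., "Rethinking gradient sparsification as total error minimization," arXiv:2108.00951.

[3] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," preprint, 2023.

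[4] Y. He, X. Huang, K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297.

[5] J. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[6] D. Alistarh, J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[7] P. Richtárik, E. Gasanov, K. Burlachenko, "Error feedback shines when features are rare," arXiv:2305.15264.

[8] D. Berg Thomsen, A. Taylor, A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594.

[9] S. Vempala, R. Wang, D. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[10] M. Ghadiri et al., "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[11] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

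[12] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[13] R. Raz, P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, 1999.

[14] A. Chambolle, M. Ehrhardt, P. Richtárik, C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 2018.

[15] L. Condat, P. Richtárik, "RandProx: Primal-dual optimization algorithms with randomized proximal updates," *ICLR*, 2023.

[16] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *JCSS*, 1988.

[17] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[18] J. Zhang, P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

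[19] T. Chen, G. Giannakis, T. Sun, W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," *NeurIPS*, 2018.

[20] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[21] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[22] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

## VII. Appendix

### A. Proof of Theorem 1

The notation here is independent of Section IV-E. Let
$$\eta=(nT)^{-C_0},\qquad N=\lceil\eta^{-4}\rceil,\qquad d\ge\eta^{-12},\qquad \kappa=10^{-3},$$
where $C_0$ is a large absolute constant fixed at the end.

A number is *negligible* if it is at most $(nT)^C\eta^c$, with $C$ and $c$ independent of $C_0$. An event is *likely* if its failure probability is negligible. We write $X\approx X'$ if it is likely that $\|X-X'\|$ is negligible. Matrix norms are operator norms unless marked otherwise.

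Let $\gamma=\mathcal N(0,I_d/d)$. Let $\Gamma$ be the law of an $N\times d$ matrix with independent rows of law $\gamma$. For $A\sim\Gamma$, we have $\mathbb E\|AA^\top-I\|_F^2=N(N+1)/d$. Hence $AA^\top\approx I$ and $\mathbb E\|A\|^2\le2$. If $z\sim\gamma$ is independent of a matrix $M$, then $\mathbb E\|Mz\|^2=\mathbb E\|M\|_F^2/d$.

We use the following standard facts.

- *Concentration* [20]. A $1$-Lipschitz function deviates from its $\gamma$-mean by at least $r$, in a given direction, with probability at most $e^{-dr^2/2}$.
- *Talagrand's inequality* [20]. $W_2^2(P,\gamma)\le2\,\mathrm{KL}(P\|\gamma)/d$.
- *Entropy and Fisher information* [20]. Relative to a standard Gaussian, $\mathrm{KL}\le\mathcal I/2$, where $\mathcal I$ is the relative Fisher information. Along the Ornstein–Uhlenbeck flow, $\frac{d}{dt}\mathrm{KL}=-\mathcal I$, and $\mathcal I$ is nonincreasing.
- *Strassen's theorem* [21]. Let $\mathcal R$ be a closed relation. If $P(E)\le P'(\mathcal R(E))+\varepsilon$ for every compact $E$, then some coupling of $P$ and $P'$ satisfies $\mathcal R$ with probability at least $1-\varepsilon$.

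Optimal couplings for the continuous losses below can be chosen measurably in their marginals [22, Corollary 5.22].

#### 1) Two Gaussian lemmas

For a matrix $A$ with law $\nu$, define its noisy version $Y=\sqrt{1-\eta^2}A+\eta Z$, where $Z\sim\Gamma$ is independent. Write $Y_k$ for row $k$ and $Y_{-k}$ for the other rows. Let $q_\nu^k(Y)$ be the conditional density of $Y_k$ given $Y_{-k}$, relative to $\gamma$. It is positive and continuous. Put $\Delta_k(\nu)=\mathbb E\log q_\nu^k(Y)\ge0$.

**Lemma 1.** $\sum_k\Delta_k(\nu)\le\eta^{-2}\,\mathrm{KL}(\nu\|\Gamma)$.

*Proof.* Rescale by $\sqrt d$. Apply $\mathrm{KL}\le\mathcal I/2$ to each conditional law and sum over $k$. This gives $\sum_k\Delta_k\le\mathcal I(Y)/2$. The law of $Y$ is the Ornstein–Uhlenbeck evolution of $\nu$ at a time $t\ge\eta^2/2$, and $t\,\mathcal I(Y)\le\mathrm{KL}(\nu\|\Gamma)$. ∎

**Lemma 2.** *Let $y$ have a continuous density $q$ relative to $\gamma$, and let $G=\{y:q(y)\le e^{2\kappa d},\ 0.9\le\|y\|\le1.1\}$. There is a coupling with $z\sim\gamma$ such that*
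$$\Pr\big(|\langle y,z\rangle-\tfrac12|>4\eta\big)\le\Pr(y\notin G)+\eta.$$

*Proof.* We check Strassen's condition for a compact set $E$. Put $F=E\cap G$. The condition is immediate if $\Pr(y\in F)\le\eta$. Otherwise $\gamma(F)\ge\eta e^{-2\kappa d}\ge e^{-3\kappa d}$, and it suffices to prove $\gamma(\psi\le4\eta)\ge1-\eta$ for
$$\psi(z)=\min_{y\in F}|\langle y,z\rangle-\tfrac12|.$$

Let $z_1,z_2\sim\gamma$ be independent. Concentration gives $\mathbb E\,\mathrm{dist}(z_1,F)\le\sqrt{6\kappa}<0.1$. So with probability at least $1/2$, a nearest point $y\in F$ lies within $0.2$ of $z_1$. In that case $\langle y,z_1\rangle\in[0.63,1.43]$. With conditional probability at least $1/2$, we also have $|\langle y,z_2\rangle|\le\eta$.

When both events occur, some multiple $a\in(0,1]$ of $\eta$ satisfies $\psi(az_1+\sqrt{1-a^2}z_2)\le3\eta$. For each fixed $a$, this argument of $\psi$ has law $\gamma$. A union bound therefore gives $\gamma(\psi\le3\eta)\ge\eta/4$.

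Since $\psi$ is $1.1$-Lipschitz, $\gamma(|\psi-\mathbb E\psi|\ge\eta/2)<\eta/4$. Hence $\mathbb E\psi\le3.5\eta$, and the claim follows. ∎

#### 2) Moves on one worker's law

The adversary keeps a law $\nu$ for each worker's matrix, starting from $\Gamma$. A *move* specifies a joint law of $A\sim\nu$ and an outcome. The adversary draws the outcome and replaces $\nu$ by the conditional law of $A$ given that outcome.

**Reveal.** The outcome is a function of $A$ with at most $M$ values. The *cost* is $\log M$.

**Plant or copy on row $k$, with parameter $\theta\in(-1,1)$.** Draw $A\sim\nu$ and its noisy version $Y$. Given $Y$, draw $z$ so that, conditionally on $Y_{-k}$, the pair $(Y_k,z)$ is an optimal coupling of $\mathrm{Law}(Y_k\mid Y_{-k})$ and $\gamma$.

- A *plant* minimizes the expectation of $\min\{1,|\langle Y_k,z\rangle-\frac12|\}$.
- A *copy* minimizes the expectation of $\|Y_k-z\|^2$ and uses $\theta=\sqrt{1-\eta^2}$.

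The outcome is $g=\theta z+\sqrt{1-\theta^2}z'$, where $z'\sim\gamma$ is independent. The cost is $-d\log(1-\theta^2)$.

Both $z$ and $g$ have law $\gamma$ and are independent of $Y_{-k}$, whatever $\nu$ is. **One Gaussian vector can therefore serve as the outcome of moves for many workers.**

Each worker will undergo $O(nT)$ moves, each of cost $O(Td\log(1/\eta))$, and will use fewer than $N/2$ rows. A move is chosen from the history so far, and its outcome has the prescribed law given that history. Between moves, the history may gain outside information that leaves $\nu$ unchanged.

The successive laws $\nu^0,\nu^1,\dots$ then form a martingale. At the end we draw $A$ from the last law. Its conditional law given any earlier history is the law held at that time. In particular, $A\sim\Gamma$, and $A$ and each outcome have the joint law specified by the move.

After $a$ moves, the *fresh row* $k_a$ is the unused row minimizing $\Delta_k(\nu^a)$. Ties go to the lowest index, so $k_0=1$.

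**Lemma 3.** *The quantity $\mathbb E\Delta_{k_a}(\nu^a)/d$ is negligible. Moreover, it is likely that $q_{\nu^b}^{k_a}(Y)\le e^{2\kappa d}$ for all $a\le b$ such that moves $a+1,\dots,b$ have total cost at most $\kappa d$.*

*Proof.* Let $h_a=d\nu^a/d\Gamma$ and $\ell_a=h_a(A)/h_{a-1}(A)$. We claim that, given the history before move $a$,
$$\mathbb E\,\ell_a\le e^{\mathrm{cost}(a)}.\tag{1}$$
For a reveal, the expectation is the number of outcomes of positive probability.

For the other moves, let $K(z,\cdot)$ be the density of $\theta z+\sqrt{1-\theta^2}z'$ relative to $\gamma$. Then $\ell_a(A,g)=\int K(z,g)\Pr(dz\mid A)$. Jensen's inequality and a Gaussian integral give
$$\mathbb E\,\ell_a=\iint\ell_a^2\,d\nu^{a-1}d\gamma\le\iint K^2\,d\gamma\,d\gamma=(1-\theta^2)^{-d}.$$
This proves (1). It follows that
$$\mathbb E\,\mathrm{KL}(\nu^a\|\Gamma)=\sum_{j\le a}\mathbb E\log\ell_j\le(nT)^Cd\log(1/\eta).$$
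At least $N/2$ rows are unused and $N\eta^2\ge\eta^{-2}$, so Lemma 1 proves the first assertion.

For the second, fix $a\le b$ and put $k=k_a$. Let $q_a$ and $\bar q_a$ be the densities of $Y$ and $Y_{-k}$ under $\nu^a$, relative to their Gaussian laws. Define $q_b$ and $\bar q_b$ in the same way. Then
$$q_{\nu^b}^k(Y)=q_{\nu^a}^k(Y)\cdot\prod_{a<j\le b}\ell_j\cdot\frac{h_a(A)q_b(Y)}{h_b(A)q_a(Y)}\cdot\frac{\bar q_a(Y_{-k})}{\bar q_b(Y_{-k})}.$$
Markov's inequality shows that each of the following bounds is likely.

- The first factor is at most $e^{\kappa d/2}$, because the positive part of its logarithm has mean at most $\mathbb E\Delta_k(\nu^a)+1$.
- Each $\ell_j$ is at most $e^{\mathrm{cost}(j)}/\eta$, by (1).
- Each of the last two factors is at most $1/\eta$, because its mean given the history after move $b$ is at most $1$.

Since $O(nT)\log(1/\eta)\le\kappa d/2$, a union bound over $a$ and $b$ completes the proof. ∎

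**Lemma 4.**

*(a) Suppose row $k$ was chosen as a fresh row, and the moves since then cost at most $\kappa d$. A plant on row $k$ with outcome $g$ gives $Ag\approx\frac\theta2e_k$.*

*(b) A copy on the fresh row $k$ with outcome $u$ gives $A^\top e_k\approx u$. Given the history, the laws before and after the copy have a coupling $(A^\circ,A)$. Averaged over the history, it satisfies $\mathbb E\|(A-A^\circ)_{-k}\|^2\le32\eta^2$.*

*Proof.* We use the joint law defining the move. Unconditionally, $A$ and $Y$ have law $\Gamma$, and $\mathbb E\|A-Y\|^2\le8\eta^2$.

(a) Apply Lemma 2 conditionally on $Y_{-k}$ and the history. Together with Lemma 3, it gives $\langle Y_k,z\rangle\approx1/2$. Independence gives $Y_{-k}z\approx0$ and $Az'\approx0$. Hence $Ag\approx\theta Yz\approx\frac\theta2e_k$.

(b) Talagrand's inequality and Lemma 3 give $Y_k\approx z\approx u$. Draw $A^\circ$ from $\mathrm{Law}(A\mid Y_{-k})$, conditionally independently of everything else. It has the old law and is independent of $u$, because $Y_{-k}$ is. Given $u$, the pair $(A^\circ,A)$ therefore couples the old and new laws. Both $A_{-k}$ and $A^\circ_{-k}$ have mean squared distance at most $8\eta^2$ from $Y_{-k}$. ∎

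#### 3) The hard functions

Set
$$\rho=\frac1{400\sqrt2},\qquad \tau_i=\max\Big\{1,\Big\lfloor\frac\kappa{8\beta_i}\Big\rfloor\Big\},\qquad K_i=\frac{5T\delta_i}\kappa.$$
Then $\kappa/(16\beta_i)\le\tau_i\le T$. We run the construction in one of two modes.

- *Shared mode:* $m(i)=1$ and $b_i=\frac\rho4\sqrt{\tau_i/T}$.
- *Separate mode:* $m(i)=i$ and $b_i=\rho r_i/(2\sqrt{K_i})$, for a fixed nonnegative unit vector $r\in\mathbb R^n$.

Put $\epsilon_i=b_i/\sqrt{K_i}$. Since $p_i\le1/2$, averaging over a uniformly random subset gives a set $S\subset[n]$ with
$$\sum_{i\in S,\,j\notin S}p_ip_j\epsilon_i^s\ge\frac18\sum_i p_i\epsilon_i^s.\tag{2}$$
Call the members of $S$ *chain workers* and the others *guards*. For matrices $A_1,\dots,A_n$, define
$$R_i(x)=\|A_ix-b_ie_1\|\quad(i\in S),\qquad R_j(x)=\|x-A_j^\top A_jx\|\quad(j\notin S).$$
For every worker, let $f_i=R_i^s/18$ if $\|A_i\|\le2$, and $f_i=0$ otherwise. These functions satisfy Assumption 1. Given the earlier transcript, each message is now a function of its sender's matrix.

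#### 4) The adversary

The adversary runs $3T$ rounds, with no messages after round $T$. Reveals for different workers are drawn independently. Round $t$ has five stages.

1. Reveal each guard's message and the length of each chain worker's message.
2. Draw independent $g_{t,1},\dots,g_{t,n}\sim\gamma$ and perform the positive plants described below.
3. Reveal each chain worker's message.
4. Draw independent $g'_{t,1},\dots,g'_{t,n}\sim\gamma$ and perform the negative plants.
5. Put $u_{t,m}=(g_{t,m}+g'_{t,m})/\sqrt2$. For each guard, perform $n$ successive copies on fresh rows, with outcomes $u_{t,1},\dots,u_{t,n}$.

For a guard, order the history so that the $u_{t,m}$ come directly after stage 1, and the rest of the round follows as outside information. The $u_{t,m}$ are then independent Gaussian outcomes, as required.

For chain worker $i$, divide the rounds into epochs of length $\tau_i$. The worker has a *current row*, initially row $1$. An epoch starting at a round $t\le T$ is *active* if the bits sent since the current row was chosen, including the message of round $t$, exceed $\kappa d/4$. This is known after stage 1.

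In an active epoch, call the current row *old*. Directly after stage 3 of the epoch's first round, choose the fresh row as the *new* current row. In every round $t$ of the epoch:

- stage 2 plants on the old row, with parameter $1/(200\sqrt{\tau_i})$ and outcome $g_{t,m(i)}$;
- stage 4 plants on the new row, with parameter $-1/(200\sqrt{\tau_i})$ and outcome $g'_{t,m(i)}$.

The first epoch starting after round $T$ is the *closing epoch*. It performs only the positive plants, on the current row, and ends by round $3T$. Other epochs have no plants.

Finally, draw the matrices independently from their last laws. Each law is absolutely continuous with respect to its predecessors. So, almost surely, the deterministic protocol run on these matrices produces exactly the revealed transcript.

**The cost condition.** Consider the interval from the choice of a row to its last plant.

If $\tau_i=1$, the messages in this interval total at most $\kappa d/4$ bits. Indeed, the last plant precedes the message that would cross the limit. No peak constraint is used in this case.

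If $\tau_i\ge2$, each epoch carries at most $\kappa d/8$ bits. At most $\kappa d/4$ bits in the interval precede its last two epochs. The messages therefore total at most $\kappa d/2$ bits.

The interval also contains at most $4\tau_i$ plants, each of cost at most $2d/(200^2\tau_i)$. They cost at most $\kappa d/5$ in total. Revealing lengths costs at most $T\log(Td+1)\le\kappa d/10$. The total cost is below $\kappa d$, so Lemma 4(a) applies to every plant.

**The resulting pattern.** Define $w_{i,t}\in\mathbb R^N$ by
$$w_{i,t}=\begin{cases}\rho\,\tau_i^{-1/2}(e_{\rm old}-e_{\rm new})&\text{in an active epoch},\\ \rho\,\tau_i^{-1/2}e_{\rm current}&\text{in the closing epoch},\\0&\text{otherwise}.\end{cases}$$
A vector $g_{t,m}$ or $g'_{t,m}$ that is not planted for worker $i$ is independent of $A_i$. Thus Lemma 4(a) gives
$$A_iu_{t,m}\approx\mathbf 1_{m=m(i)}\,w_{i,t}\qquad(i\in S).\tag{3}$$

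Each active epoch accounts for more than $\kappa d/4$ bits, and no bit is counted twice. So there are at most $K_i-1$ active epochs. Consequently:

- **(P1)** $\sum_tw_{i,t}=\rho\sqrt{\tau_i}\,e_1$, by telescoping.
- **(P2)** At most $K_i\tau_i$ of the $w_{i,t}$ are nonzero. They are supported on a common set of at most $K_i$ coordinates, which contains coordinate $1$.
- **(P3)** For $t\le T$, the entries of $w_{i,t}$ sum to zero.

**Lemma 5.** *For $i\in S$ and $j\notin S$,*
$$A_iA_j^\top A_j\approx\sum_t w_{i,t}\,u_{t,m(i)}^\top.$$

*Proof.* Let $P_t$ be the coordinate projection onto the rows of guard $j$ that are unused after round $t$. With the laws held at that time, put
$$a_t=\mathbb E\iint\|AB^\top P_t\|\,d\nu_i(A)\,d\nu_j(B).$$
Independence gives $a_0\le N/\sqrt d$.

Undo the guard's $n$ copies of round $t$ in reverse order. Since $P_t$ removes the copied rows, Lemma 4(b) and Cauchy–Schwarz show that each replacement changes the expectation by at most $\sqrt{2\cdot32}\,\eta=8\eta$. Next replace $P_t$ by $P_{t-1}$, which cannot decrease the norm.

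The guard's law and the projection are now determined by the end of stage 1. Averaging over stages 2–4 returns $\nu_i$ to its value at that time. The two workers' outcomes in stage 1 are conditionally independent, so averaging over them returns both laws to their values after round $t-1$. Hence $a_t\le a_{t-1}+8n\eta$, and $A_iA_j^\top P_{3T}\approx0$.

The unused rows of $A_j$ therefore contribute negligibly to $A_iA_j^\top A_j$. By Lemma 4(b), the used rows contribute approximately $\sum_{t,m}A_iu_{t,m}u_{t,m}^\top$. Now apply (3). ∎

#### 5) The error of the output

We first exhibit a point of negligible loss. In the shared and separate modes, respectively, let
$$x^\circ=\frac1{4\sqrt T}\sum_{t\le3T}u_{t,1},\qquad x^\circ=\sum_{i\in S}\frac{r_i}{2\sqrt{K_i\tau_i}}\sum_{t:\,w_{i,t}\ne0}u_{t,i}.$$
The $u_{t,m}$ are independent with law $\gamma$, so their Gram matrix is approximately the identity. In both modes the coefficient vector has norm at most $1/2$, using (P2). Thus $x^\circ\in\mathcal B$ is likely.

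By (3) and (P1), $R_i(x^\circ)\approx0$ for chain workers. By Lemma 4(b) and $A_jA_j^\top\approx I$, we have $A_j^\top A_ju_{t,m}\approx u_{t,m}$ for guards. Hence $f(x^\circ)\approx0$.

The output $\hat x$ is fixed after round $T$, so $\langle u_{t,m},\hat x\rangle\approx0$ for $t>T$. By (P2) and (P3), the vector
$$\sum_tw_{i,t}\langle u_{t,m(i)},\hat x\rangle-b_ie_1$$
has at most $K_i$ nonzero entries, and their sum is approximately $-b_i$. Its norm is therefore at least $\epsilon_i$, up to a negligible term.

By Lemma 5, it is likely that all matrices have norm at most $2$ and that, for all $i\in S$ and $j\notin S$,
$$R_i(\hat x)+2R_j(\hat x)\ge\|A_iA_j^\top A_j\hat x-b_ie_1\|\ge\epsilon_i-\text{negligible}.$$
Then $R_i(\hat x)^s+R_j(\hat x)^s\ge\epsilon_i^s/9-\text{negligible}$. Multiply by $p_ip_j$, sum, and use (2). It is likely that
$$f(\hat x)-\min_{\mathcal B}f\ge\frac1{18\cdot72}\sum_i p_i\epsilon_i^s-\text{negligible}.$$

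In shared mode, $\epsilon_i\ge c/(T\sqrt{\delta_i\beta_i})$, which gives the first term of $\Phi_s$. In separate mode, $\epsilon_i\ge c\,r_i/(T\delta_i)$, and maximizing over $r$ gives the second term. Both bounds are at least $c/(nT^2)$.

For large enough $C_0$, the negligible terms are below half of this value, and the likely event has positive probability. Taking the better of the two modes proves Theorem 1. ∎

### B. Proof of Theorem 2

We return to the notation of Section IV-E. Choose the constant in the theorem so that $k_i\ge4$. If $C_2\ge16C_1$, then $\theta\tau_i\le\Lambda^3/(4\beta_iT)\le1/16$. Hence $\tau_i$ divides $T'$, and
$$\theta_i\le2\theta\tau_i\le\frac{\Lambda^3}{2\beta_iT},\qquad 4\theta_i\le\pi_i\le\frac12,\qquad w_i\le\frac12,\qquad\sum_i\pi_iw_i\le\frac12.\tag{4}$$
The quantities $\theta_i,\pi_i,L_i,h_i,\mu,\alpha_G$ all lie between $T^{-C}$ and $T^C$, with $C$ independent of $C_1$ and $C_2$. We first analyze exact messages.

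Let $x^*$ minimize $\sum_i p_i\phi_i+\frac{J\mu}2\|\cdot\|^2$ on $\mathcal B$, and put $y_i^*=\nabla\phi_i(x^*)$. Define
$$D_i(y)=\phi_i^*(y)-\phi_i^*(y_i^*)-\langle x^*,y-y_i^*\rangle\ge0.$$
For a group $G$, define the Lyapunov function
$$V_G=\frac{\alpha_G}2\|z_G-x^*\|^2+\sum_{i\in G}p_i\Big(\frac{9h_i}2\|q_i-y_i^*\|^2+\frac{D_i(y_i)}{\pi_i}+\frac{h_i}2\|y_i-q_i\|^2\Big).$$
Also define the convex function
$$H_G(x)=\sum_{i\in G}p_i\langle y_i-y_i^*,x-x^*\rangle+\frac{\alpha_G+\mu}2\|x-x^*\|^2-\frac{\alpha_G}2\|z_G-x^*\|^2.$$
It does not change within a window of $G$.

Compare $x_t$ with $x^*$ in the server's strongly convex objective. Since $x^*$ minimizes $\sum_i p_i\langle y_i^*,x\rangle+\frac{J\mu}2\|x\|^2$ on $\mathcal B$, we obtain
$$\sum_GH_G(x_t)\le0.\tag{5}$$

**Lemma 6** (One group update). *Let $\Psi_G=WV_G+\sum_{i\in G}\lambda_i$. Let $\Psi_G^+$ be its value after the update, with the next window's weight $W^+=(1+\theta_G)W$. Then $\Psi_G^+\le\Psi_G+WH_G(\bar x)$.*

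*Proof.* Fix $i\in G$ and drop its index, writing $\vartheta=\theta_G$. Put
$$a=v-q,\qquad b=y-q^+,\qquad X=\bar x-x^*,\qquad \chi=\frac{\pi+\vartheta}{1+\vartheta}\le\frac{5\pi}4.$$
Note that $r=\langle v-y,X\rangle-D(v)+D(y)$.

The conjugate $\phi^*$ is $1/L$-strongly convex, so the objective defining $v$ is $9h(\pi+\vartheta)$-strongly convex. Comparing $v$ with $y^*$ gives
$$D(v)-\langle v-y^*,X\rangle+\tfrac92h\pi\|a\|^2+\tfrac92h(\pi+\vartheta)\|v-y^*\|^2\le\tfrac92h\pi\|q-y^*\|^2.$$
Since $(1+\vartheta)q^+=(1-\pi)q+(\pi+\vartheta)v$, convexity of the squared norm yields
$$\tfrac92h\big[(1+\vartheta)\|q^+-y^*\|^2-\|q-y^*\|^2\big]\le r-D(y)+\langle y-y^*,X\rangle-\tfrac92h\pi\|a\|^2.$$
Next, $y-q=b+\chi a$. Young's inequality and $\vartheta\le\pi/4$ give
$$(1+\vartheta)\|b\|^2-\|y-q\|^2\le\tfrac\pi2\|b\|^2+7\pi\|a\|^2.$$

Let $\hat V$ be $V_G$ evaluated at $(\bar x,q^+,y)$. Sum the last two inequalities with weights $p_i$ and $p_ih_i/2$. Using $\vartheta\le\pi$ and $\vartheta\alpha_G=\mu$, we get
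$$(1+\vartheta)\hat V\le V_G+H_G(\bar x)+\sum_{i\in G}\pi_i\sigma_i.\tag{6}$$

Now consider the uploads. By (4), $\sum_{i\in U}w_i\le1$. Since $w_i=4p_i/(\alpha_G\pi_i^2h_i)$, Cauchy–Schwarz gives
$$\frac1{2\alpha_G}\Big\|\sum_{i\in U}\frac{p_i}{\pi_i}(v_i-y_i)\Big\|^2\le\sum_{i\in U}\frac{p_ih_i}8\|v_i-y_i\|^2\le\sum_{i\in U}\frac{p_ih_i}4\big(\|a_i\|^2+\|b_i\|^2\big).$$
The linear part of the change in the $z_G$ term and the changes in the $D_i$ terms sum to $-\sum_{i\in U}p_ir_i/\pi_i$. For $i\in U$, the last term of $V_G$ changes by at most $\frac12p_ih_i(\|a_i\|^2-\|b_i\|^2)$. Therefore
$$V_G^+\le\hat V-\sum_{i\in U}\sigma_i.\tag{7}$$

Combining (6), (7) and the threshold update gives
$$\Psi_G^+\le\Psi_G+WH_G(\bar x)+\sum_{i\in G}(\pi_i'-\mathbf 1_{i\in U})M_i.$$
The last sum is nonpositive. This is clear if $U$ contains every worker with $M_i>0$. Otherwise, let $\varrho>0$ be the smallest ratio $M_i/w_i$ in $U$. Every term $(\pi_i'-\mathbf 1_{i\in U})(M_i-\varrho w_i)$ is nonpositive, and $\sum_i\pi_i'w_i\le1/2\le\sum_{i\in U}w_i$. ∎

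By Jensen's inequality, $WH_G(\bar x)$ is at most the sum of $(1+\theta)^tH_G(x_t)$ over the window. Sum Lemma 6 over all windows and groups, and apply (5). This gives
$$\sum_G\Psi_G^{\rm final}\le\sum_G\Psi_G^{\rm initial}\le(nT)^C.\tag{8}$$
The last inequality uses $\|y_i^*\|\le2$ and the initial bounds $\|y_i\|\le1$, $D_i(y_i)\le3$ and $W\le2T$.

**Accuracy.** Every final weight is at least $(1+\theta)^{T'}\ge2^{C_1\ell}$. For large $C_1$, (8) gives $\|\hat x-x^*\|\le T^{-2}$. The function $f$ is $2$-Lipschitz on $\mathcal B$, and for $s=1$ we have $0\le f_i-\phi_i\le1/(2L_i)$. Thus
$$f(\hat x)-\min_{\mathcal B}f\le\frac2{T^2}+\frac{J\mu}2+\mathbf 1_{s=1}\sum_i\frac{p_i}{2L_i}.$$

By (4), $\theta_i/k_i\le\Lambda^6/(T^2\delta_i\beta_i)$. For $s=2$, this gives $\mu\le72\Lambda^6\Phi_2/T^2$. For $s=1$, the choice of $L_i$ gives
$$\frac\mu{72}\le\sum_i p_i\sqrt{\theta_i/k_i}+Q=\sum_i\frac{p_i}{L_i}\le\frac{\Lambda^3\Phi_1}T.$$
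Both cases give the stated error.

**Number of uploads.** Suppose worker $i$ is selected $N_i$ times. Since $\pi_i'\le1/2$, its final threshold is at least $(3/2)^{N_i}4^{-\pi_iT'/\tau_i}$. By (8) and (4),
$$N_i=O(\pi_iT'/\tau_i+\ell)=O(C_1k_i\ell).$$

**Rounding.** Workers keep their exact $y_i$ and $q_i$. The server uses vectors and scores rounded to accuracy $\xi$.

The proximal map defining $v_i$ is nonexpansive in $q_i$ and fixes $\nabla\phi_i(\bar x)$, whose norm is at most $2$. So $\|v_i\|\le\|q_i\|+4$, and all $v_i,q_i,y_i$ have norm $O(T)$. At $v_i$, the function $\phi_i^*$ has the subgradient $\bar x-9h_i\pi_i(v_i-q_i)$, of norm $T^{O(1)}$. The same bound holds at $y_i$, which is an earlier $v_i$ or the initial vector. Hence all scores and all $z_G$ have size $T^{O(1)}$.

Rounding therefore changes (5), (7) and the selection inequality by at most $(nT)^{O(C_1)}\xi$, including the weights. With $\xi=(nT)^{-O(C_1)}$, the total change in (8) is at most $1$, so the preceding conclusions still hold. Using a $\xi$-net, a vector takes $O(C_1\ell d)$ bits and a score takes $O(C_1\ell)$ bits.

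**Rounds and traffic.** Since $d\ge T$, worker $i$ can send $\lfloor\beta_id\rfloor\ge d/(2\tau_i)$ bits per round. An update of group $G$ thus takes $O(C_1\ell\tau_G)$ rounds. Including initialization, the protocol uses $O(C_1\ell JT')$ rounds.

Worker $i$ sends $O(C_1^2k_i\ell^2d+C_1\ell T')$ bits. For large enough $C_2$, these totals are at most $T$ rounds and $T\delta_id$ bits. This proves Theorem 2. ∎

### C. Proof of Theorem 3

For $a_i>0$ and $r>0$, Hölder's inequality gives
$$\sum_i a_i\delta_i^{-r}\ge\|a\|_{1/(1+r)}\,(n\bar\delta)^{-r},\tag{9}$$
with equality for $\delta_i\propto a_i^{1/(1+r)}$. The case $r=1/2$ is Lemma 4 of [1].

If $\beta_i=\delta_i$, the first term of $\Phi_s$ is $\sum_i p_i\delta_i^{-s}$, and it dominates the second. Applying (9) proves the first claim.

For fixed peak ratios, apply (9) with $a_i=p_i\beta_i^{-s/2}$ and $r=s/2$. The first term of $\Phi_s$ is minimized by $\delta_i\propto(p_i^2\beta_i^{-s})^{1/(2+s)}$.

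The second term has minimum $\|p\|_{2/(2+s)}(n\bar\delta)^{-s}$, attained by $\delta_i\propto p_i^{2/(2+s)}$. For $s=1$, this is (9) with $a_i=p_i^2$ and $r=2$. For $s=2$, it follows from $\max_i\sqrt{p_i}/\delta_i\ge\sum_i\sqrt{p_i}/(n\bar\delta)$.

The two minimizers coincide when the peak ratios are equal, which proves the second claim. In general, their average gives each worker at least half of its share under either one. Each term then grows by a factor of at most $2^s$, which proves the third claim. ∎
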